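# Estimating ordered exponential location parameters when the Linex asymmetry reaches the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Linex loss with asymmetry $p$, the best affine equivariant estimator of an exponential location parameter exists only if $p$ is smaller than the sample size. We study the remaining values of $p$ for $k\ge2$ populations with ordered locations or ordered scales. No estimator then has bounded risk, and we determine how slowly the risk can grow with the standardized range $D$ of the locations. When $p$ equals the sample size and the scales are known, the minimax risk is $\log(pD)-2+o(1)$. When the scale is estimated by a gamma statistic of shape $\nu$, it has order $D^{1/(\nu+2)}$, but no single estimator attains this order. For every ordered location except the largest, the best exponent for a single estimator is the irrational number $\{\nu+2-\sqrt{\nu(\nu+4)}\}/2$. We find the sharp constants and explicit estimators attaining them. The largest location obeys an integral test instead. Larger values of $p$ give linear, exponential and infinite risk, with exact thresholds. The results extend to censored samples and to record values, where the critical asymmetry is $p=1$.

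## 1 Introduction

The location parameter of a two-parameter exponential lifetime is a guarantee time. The guarantee times of several products are often known to be ordered, for example when the products are successive grades of one design. Promising too long a guarantee is also usually more costly than promising too short a one. The Linex loss of Varian (1975) and Zellner (1986) expresses this asymmetry.

Pal and Kushary (1992), Misra and Singh (1994) and Vijayasree et al. (1995) improved the usual estimators of ordered exponential locations under squared error loss. Kubokawa and Saleh (1994) and Garg and Misra (2021) treated general location families and bowl-shaped losses. Parsian and Sanjari Farsipour (1997) used Linex loss for an exponential location that is bounded above, and for two ordered locations. Patra et al. (2024) estimated two locations under ordered scales. Bajpai et al. (2025) obtained Linex improvements for $k$ populations under either kind of ordering.

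These comparisons start from a best equivariant estimator with finite risk. For the $i$-th location under Linex loss, this requires $p<n_i$, where $n_i$ is the sample size. One estimator of Bajpai et al. (2025), their improved restricted maximum likelihood estimator, is defined under the weaker condition $p<\sigma_i\sum_j n_j/\sigma_j$. This suggests the question studied here: *how well can the location be estimated when $p\ge n_i$, and how much does the ordering help?* We know of no earlier answer. For record values, the question covers every $p\ge1$.

Take independent samples of sizes $n_j\ge2$ from the densities $\sigma_j^{-1}e^{-(x-\mu_j)/\sigma_j}$, $x>\mu_j$, for $j=1,\dots,k$. Let $X_j$ be the minimum of the $j$-th sample and $T_j$ the sum of the excesses over it. These statistics are sufficient and independent, and

$$n_j(X_j-\mu_j)/\sigma_j\sim \mathrm{Exp}(1),\qquad T_j/\sigma_j\sim \mathrm{Gamma}(\nu_j,1),\tag{1.1}$$

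with $\nu_j=n_j-1$. Our proofs use only (1.1), with arbitrary positive integers $n_j,\nu_j$. Put $N_i=n_1+\dots+n_i$ and $n=N_k$. An estimator $\delta$ of $\mu_i$ is any measurable function of these statistics, and its risk is

$$R=E\,\ell\Big(p\,\frac{\delta-\mu_i}{\sigma_i}\Big),\qquad \ell(x)=e^x-x-1,\quad p>0.\tag{1.2}$$

We consider the four models of Bajpai et al. (2025). When the scales are unknown, we put $T=\sum_{j\in I}T_j$ and $\nu=\sum_{j\in I}\nu_j$, with $I$ as follows.

| Model | Locations | Scales | $I$ |
|---|---|---|---|
| M1 | unrestricted | $\sigma_1\le\dots\le\sigma_k$ | $\{i,\dots,k\}$ |
| M2 | $\mu_1\le\dots\le\mu_k$ | known | not needed |
| M3 | $\mu_1\le\dots\le\mu_k$ | unknown, equal | $\{1,\dots,k\}$ |
| M4 | $\mu_1\le\dots\le\mu_k$ | unknown, possibly unequal | $\{i\}$ |

Let $\Theta(D)$ consist of the parameter points with $\max_j\mu_j-\min_j\mu_j\le D\sigma_i$. In M1 and M4 we also require $\max_j\sigma_j\le b\sigma_i$, for an arbitrary fixed $b\ge1$. None of our estimators uses $b$. Define

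$$\rho_\delta(D)=\sup_{\Theta(D)}R,\qquad V(D)=\inf_\delta\rho_\delta(D).$$

The minimax risk $V(D)$ allows the estimator to depend on $D$. Since $D$ is rarely known, our main object is the growth of $\rho_\delta$ for one fixed $\delta$. The contributions are the following.

(i) In each model we find the exact range of $p$ for which $V(D)$ is finite.

(ii) For $p=n_i$ we find, in each model, the order of $V$ and the best growth of $\rho_\delta$. The main result is Theorem 4.3. It gives the sharp constant at the exponent
$$\gamma=\frac{\nu+2-\sqrt{\nu(\nu+4)}}2\in\Big(\frac1{\nu+2},\frac1{\nu+1}\Big).\tag{1.3}$$

(iii) For $p>n_i$ we find a further transition, from linear to exponential growth.

For complete samples in M3, where $\nu=n-k$, the results read as follows.

| Asymmetry | $V(D)$ | Best growth for one estimator |
|---|---|---|
| $p=n_i$, $i<k$ | $\asymp D^{1/(\nu+2)}$ | $K_i(pD)^\gamma$, with $K_i$ explicit |
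| $p=n_k$, $i=k$ | $\asymp D^{1/(\nu+2)}$ | $O(\phi(D))$ iff $\int^\infty\phi^{-\nu-1}<\infty$ |
| $n_i<p\le N_i$, $p<n$ | $\sim(p-n_i)D$ | $\sim(p-n_i)D$ |
| $N_i<p<n$ | $e^{(p-N_i)D/n+o(D)}$ | $\asymp e^{(p-N_i)D}$ |
| $p\ge n$ | $\infty$ | $\infty$ |

Here and below, $\phi$ is a *gauge*, meaning a positive, nondecreasing, concave function on $[0,\infty)$. All lower bounds hold for arbitrary estimators, equivariant or not.

Two of our ideas have well-known relatives. A loss of rate caused by not knowing the parameter set is familiar from Lepski (1990) and Brown and Low (1996), and (2.2) is in the spirit of the latter's constrained risk inequality. Lemma 2.1 is an analogue of Kraft's inequality, and Theorem 4.1(iii) parallels the universal coding of integers (Elias, 1975).

Section 2 gives bounds common to the models. Section 3 treats ordered scales and Section 4 ordered locations. Section 5 covers life-testing schemes, and Section 6 concludes.

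## 2 General risk bounds

Throughout, $U$ is a standard exponential variable and $x^\pm=\max(\pm x,0)$. The letter $C$ denotes positive constants that do not depend on $D$. In upper bounds we take $\sigma_i=1$. This is allowed because our estimators are scale equivariant when the scales are unknown, and in M2 the data can be divided by $\sigma_i$.

For each $x$, $\ell(px)$ is nondecreasing in $p>0$. Also, for $0<\varepsilon<1$,

$$x^-\le\ell(x)+1,\qquad e^x\le2\ell(x)+2,\qquad(1-\varepsilon)(e^x+x^-)\le\ell(x)+C_\varepsilon.\tag{2.1}$$

### 2.1 Finiteness of the maximum risk

**Lemma 2.1.** *Let $X=\theta+U$, and let $Z$ be independent of $X$ with a law free of $\theta$. For any estimator $d(X,Z)$, the risk $r(\theta)=E\ell(d-\theta)$ satisfies*
$$\int_{-\infty}^\infty e^{-r(\theta)}\,d\theta\le e^2 .$$

**Proof.** We may assume that $r$ is finite somewhere. Let $\theta_0=\inf\{\theta:r(\theta)<\infty\}$. For almost every $x>\theta_0$, the variable $d(x,Z)$ is integrable. Put $\psi(x)=x-Ed(x,Z)$ and $u(x)=\int_x^\infty e^{-\psi}$. If $r(\theta)<\infty$, Jensen's inequality gives
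$$r(\theta)\ge E\ell(U-\psi(X))=u(\theta)+E\psi(X)-2\ge E\{u(X)+\psi(X)\}-2 .$$
In particular, $u$ is finite on $(\theta_0,\infty)$. By Jensen's inequality again, $e^{-r(\theta)}\le e^2Ee^{-(u+\psi)(\theta+U)}$. The integral of the right side over $\theta>\theta_0$ is at most $e^2\int_{\theta_0}^\infty e^{-u-\psi}$. This is at most $e^2$, because $(e^{-u})'=e^{-u-\psi}$ almost everywhere. ∎

Put $\lambda_j=n_j\sigma_i/\sigma_j$, and let $\Lambda$ be the minimum of $\sum_j\lambda_j$ over $\Theta(0)$. In M1, M2, M3 and M4 it equals, respectively,
$$N_i+\frac{n-N_i}{b},\qquad \sigma_i\sum_j\frac{n_j}{\sigma_j},\qquad n,\qquad n_i+\frac{n-n_i}b .$$

**Theorem 2.2.** *In each model, $V(D)<\infty$ if and only if $p<\Lambda$. If $p\ge n_i$, then $V(D)\ge\log(n_iD)-2$. If $n_i<p<\Lambda$, the estimator $\delta=\min_jX_j$ has $\rho_\delta(D)\le Ce^{(p-n_i)D}$.*

**Proof.** On $\Theta(D)$, the variable $M=\min_jX_j-\mu_i$ satisfies $M\ge-D$ and
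$$P(M>t)\le\exp\{-n_it-(\Lambda-n_i)(t-D)^+\},\qquad t>0.$$
Since $Ee^{pM}\le1+\int_0^\infty pe^{pt}P(M>t)\,dt$, both upper bounds follow.

Suppose $p\ge\Lambda$. Fix scales attaining $\Lambda$, with $\sigma_i=1$, and let all locations equal $\mu$. Then $\Lambda\min_jX_j=\Lambda\mu+U$. This variable is independent of the $T_j$ and of the differences of the $X_j$, whose joint law is free of $\mu$. By Lemma 2.1 the risk is unbounded in $\mu$, so $V(0)=\infty$.

For the logarithmic bound, fix the scales with $\sigma_i=1$. Set $\mu_j=0$ for $j<i$ and $\mu_j=D$ for $j>i$, and apply Lemma 2.1 to $\theta=n_i\mu_i\in[0,n_iD]$. ∎

Next consider two parameter points with the same scales, $\sigma_i=1$, and $\mu_j\le\mu'_j$ for all $j$. Their laws satisfy $P\ge e^{-\sum\lambda_j(\mu_j'-\mu_j)}P'$. By (2.1) and Jensen's inequality, the risks $R,R'$ of any estimator at these points satisfy

$$2R+2\ge\exp\Big\{p(\mu_i'-\mu_i)-\sum_j\lambda_j(\mu'_j-\mu_j)-R'-1\Big\}.\tag{2.2}$$

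### 2.2 Reduction to one population

Let $p=n_i$ and let the scales be unknown. Define an interval $J$ and a function $L$ on it as follows.

- If $i=k$, or if the locations are unrestricted, let $J=[0,\infty)$ and $L(\theta)=\theta$.
- Otherwise, if $i=1$, let $J=(-\infty,0]$ and $L(\theta)=-\theta$.
- In the remaining case, let $J=[0,1]$ and $L(\theta)=1$.

Let $f_\sigma(t)=t^{\nu-1}e^{-t/\sigma}/\{\sigma^\nu\Gamma(\nu)\}$. For a function $\psi(x,t)$ with values in $[0,\infty]$, put

$$Q(\theta,\sigma)=\int_\theta^\infty\!\!\int_0^\infty\Big\{\frac1\sigma e^{-\psi/\sigma}+\frac{\psi}{\sigma^2}e^{-(x-\theta)/\sigma}\Big\}f_\sigma(t)\,dt\,dx.\tag{2.3}$$

The two terms measure overestimation and underestimation.

**Lemma 2.3.** *For each $\varepsilon\in(0,1)$ there are $\sigma_0>0$ and $C$ with the following property. For every estimator $\delta$ and every $\sigma_*\in(0,\sigma_0]$, there is a function $\psi$ such that*
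$$(1-\varepsilon)^2Q(\theta,\sigma)\le\rho_\delta\Big(\frac{L(\theta)+\varepsilon}{p\sigma}\Big)+C\qquad(\theta\in J,\ \sigma_*\le\sigma\le\sigma_0).$$

**Proof.** Choose disjoint nondegenerate intervals $J_j$, $j\ne i$, increasing in $j$, outside $J$ and within distance $\varepsilon/2$ of it. Place those with $j<i$ to the left of $J$ and the others to the right. If the locations are unrestricted, place them all to the left.

Let $p\mu_i=\theta$, and let the other $p\mu_j$ be independent and uniform on $J_j$. Set $\sigma_j=\sigma$ for $j\in I$ and $\sigma_j=\sigma_*$ otherwise. All these parameter points lie in $\Theta((L(\theta)+\varepsilon)/(p\sigma))$.

Let $Z$ collect the $X_j$ with $j\ne i$, the $T_j/T$ with $j\in I$, and the $T_j$ with $j\notin I$. Under the mixture, $Z$ is independent of $(X_i,T)$. Its law $P_\sigma$ is free of $\theta$, and depends on $\sigma$ only through the $X_j$ with $j\in I\setminus\{i\}$. For such $j$, the density of $pX_j$ at $x\in J_j$ is
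$$|J_j|^{-1}\big[1-\exp\{-n_j(x-\inf J_j)/(p\sigma)\}\big],$$
which increases to $|J_j|^{-1}$ as $\sigma\downarrow0$. Hence there is $\sigma_0$, independent of $\sigma_*$, such that $P_\sigma\ge(1-\varepsilon)P$ for one probability measure $P$ and all $\sigma\in[\sigma_*,\sigma_0]$.

Write $x=pX_i=\theta+\sigma U$, $s=(x-p\delta)^+$ and $y=(p\delta-\theta)/\sigma$. Then
$$e^y+y^-+U\ge e^{U-s/\sigma}+s/\sigma .$$
The right side is nonnegative and convex in $s$. With $\psi(x,t)=\int s\,dP$, Jensen's inequality gives $E(e^y+y^-)+1\ge(1-\varepsilon)Q(\theta,\sigma)$. The last inequality of (2.1) completes the proof. ∎

## 3 Estimation of $\mu_i$ under ordered scale parameters

We begin with $p=n_i$. The argument also applies to M3 and M4, so we include them. For a gauge $\phi$ and any fixed $j\ne i$, consider

$$\delta_\phi=X_i-\frac Tp\,\phi\Big(\frac{|X_i-X_j|}{T}\Big).\tag{3.1}$$

Its risk is $Ee^{U-T\phi}+E(T\phi)-2$, where $U=p(X_i-\mu_i)$. The function $t\phi(y/t)$ is jointly concave and is nondecreasing in $t$. Moreover, $T\ge G=\sum_{l\in I}T_l/\sigma_l\sim\mathrm{Gamma}(\nu,1)$ and $1\le ET\le C$. The factor $e^U$ cancels the density of $U$, so
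$$Ee^{U-T\phi}\le p\,E\int_{-\infty}^\infty e^{-G\phi(|y|/G)}dy=2p\nu\int_0^\infty(1+\phi(z))^{-\nu-1}dz .$$
Jensen's inequality gives $E(T\phi)\le C\phi(D+C)$. Hence, with $C$ independent of $\phi$,

$$\rho_{\delta_\phi}(D)\le2p\nu\int_0^\infty(1+\phi)^{-\nu-1}+C\phi(D),\qquad D\ge1.\tag{3.2}$$

The next theorem shows that these estimators attain the best orders.

**Theorem 3.1.** *Let $p=n_i$.*

*(i) In M1, M3 and M4, $V(D)\asymp D^{1/(\nu+2)}$ as $D\to\infty$.*

*(ii) In M1 for every $i$, and in M3 and M4 for $i=k$, every estimator satisfies*
$$\int_0^\infty(1+\rho_\delta(D))^{-\nu-1}\,dD<\infty .$$
*For a gauge $\phi$, an estimator with $\rho_\delta=O(\phi)$ therefore exists if and only if $\int_0^\infty(1+\phi)^{-\nu-1}<\infty$. The same holds for every $i$ in M3 and M4 if the order on the locations is dropped.*

**Proof.** The upper bounds follow from (3.2). For (i), take $\phi(z)=D^{1/(\nu+2)}(1+z/D)$.

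For the lower bounds, apply Lemma 2.3 with $\varepsilon=1/2$. It gives
$$Q(\theta,\sigma)\le g\big((L(\theta)+1)/\sigma\big),\qquad g(z)=C\{1+\rho_\delta(z/p)\}\ge1 .$$

We first record a consequence of (2.3). Suppose $Q(\theta,\tau)\le r$ for all $\theta\in[a,a+2Y]$, where $r\ge1$ and $\tau\le Y$. Let $B=[a+Y,a+2Y]\times[\tau,2\tau]$. Integrating the second term of (2.3) over $\theta$ gives
$$2Yr\ge C^{-1}\tau^{-2}\iint_B\psi .$$
Thus the mean of $\psi$ over $B$ is at most $C\tau r$. By Jensen's inequality,

$$\iint_B\frac1\sigma e^{-\psi/\sigma}f_\sigma(t)\,dt\,dx\ge C^{-1}Y\tau^\nu\sigma^{-\nu-1}\qquad\text{for all }\sigma\ge\tau r.\tag{3.3}$$

(i) Let $D$ be large. Take $[a,a+2Y]$ to be whichever of $[0,1]$ and $[-1,0]$ lies in $J$, and put $\tau=\sigma_*=2/(pD)$ and $r=g(pD)$. If $\tau r>\sigma_0$, then $r\ge D/C$. Otherwise (3.3) gives
$$r\ge Q(a,\tau r)\ge C^{-1}\tau^{-1}r^{-\nu-1}.$$
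In both cases $r\ge C^{-1}D^{1/(\nu+2)}$, with $C$ independent of $\delta$.

(ii) Here $J=[0,\infty)$, and we may assume that $g$ is finite. For $z=4^m$, $m\ge0$, put
$$r=g(3z),\qquad\tau=\sigma_0/r,\qquad Y=z\tau,\qquad a=0 .$$
If $Y\ge1$, then $Q(\theta,\tau)\le g(3Y/\tau)=r$ on $[0,2Y]$, so (3.3) applies with $\sigma=\sigma_0$. On the box $B$ we have $z/2\le x/t\le2z$, so boxes with different $m$ have disjoint interiors. Take any finite set of indices $m$ with $Y\ge1$, and let $\sigma_*$ be the smallest corresponding $\tau$. Summing over this set,
$$g(1/\sigma_0)\ge Q(0,\sigma_0)\ge C^{-1}\sum_m4^mg(3\cdot4^m)^{-\nu-1}.$$
If $Y<1$, then $g(3z)>\sigma_0z$, and the $m$-th term is at most $C4^{-m\nu}$. The full series therefore converges. Since $g$ is nondecreasing, $\int_0^\infty g^{-\nu-1}<\infty$. ∎

In M1, the order $D^{1/(\nu+1)}$ is thus unattainable, while every larger power is attainable. For $i<k$, ordering the scales improves the exponent, since it replaces $\nu_i$ by $\nu_i+\dots+\nu_k$.

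For larger $p$, apply (2.2) with $\mu'=0$, $\mu_i=-D$ and $\mu_j=0$ for $j\ne i$. Together with Theorem 2.2, this gives the following.

**Corollary 3.2.** *In M1, let $n_i<p<\Lambda$. Every estimator has $\liminf_{D\to\infty}e^{-(p-n_i)D}\rho_\delta(D)>0$, and $\min_jX_j$ attains this order.*

## 4 Estimation of $\mu_i$ under ordered location parameters

### 4.1 Optimal growth when the $\sigma_j$ are known

Let $p=n_i$. For $H\ge1$, define
$$\psi_H(y)=\log\{\sqrt H+\min(y^+,H)\}+(y-H)^+/\sqrt H .$$
This function is Lipschitz with constant $H^{-1/2}$. For $s\le H$, direct integration gives
$$\int_s^\infty e^{-\psi_H}\le\log(H+\sqrt H)-\psi_H(s)+\frac{1+s^-}{\sqrt H}.$$
Therefore

$$E\ell\big(U-\psi_H(s+U)\big)\le\log H-2+\frac{3+s^-}{\sqrt H},\qquad s\le H.\tag{4.1}$$

We use estimators of the form

$$\delta=X_i-p^{-1}\psi_H\big(p(X_i-Z)\big).\tag{4.2}$$

**Theorem 4.1.** *In M2, let $p=n_i$.*

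*(i) $V(D)=\log(pD)-2+O(D^{-1/2})$.*

*(ii) If $1<i<k$, the estimator (4.2) with $Z=X_{i-1}$ and $H=1+p|X_{i+1}-X_{i-1}|$ has $\rho_\delta(D)=V(D)+o(1)$.*

*(iii) If $i\in\{1,k\}$, every estimator satisfies $p\int_0^\infty e^{-\rho_\delta(D)}dD\le e^2$. For a gauge $\phi$, an estimator with $\rho_\delta\le\phi+O(1)$ exists if and only if $\int_0^\infty e^{-\phi}<\infty$.*

**Proof.** (i) The lower bound is in Theorem 2.2. For the upper bound take $H=pD$, with $Z=X_{i-1}$ if $i>1$ and $Z=X_2-D$ if $i=1$. On $\Theta(D)$, the variable $s=p(\mu_i-Z)$ satisfies $s\le H$ and $Es^-\le C$. Apply (4.1) conditionally on $Z$.

(ii) The pair $(Z,H)$ is independent of $X_i$, and $s\le H$ because $\mu_i\le X_{i+1}$. Put $\Delta=\mu_{i+1}-\mu_{i-1}$. By (4.1) and Jensen's inequality,
$$R\le\log(p\Delta+C)-2+E\,\frac{3+p(X_{i-1}-\mu_{i-1})}{\sqrt H}.$$
The last term is a bounded function of $\Delta$, and it tends to zero as $\Delta\to\infty$ by dominated convergence. Treating $\Delta\le\sqrt D$ and $\sqrt D<\Delta\le D$ separately proves the claim.

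(iii) Fix the other locations at zero and apply Lemma 2.1 on the half-line available to $p\mu_i$. Conversely, for any $j\ne i$, the estimator $X_i-\phi(|X_i-X_j|)/p$ has risk at most $2p\int_0^\infty e^{-\phi}+\phi(D+C)$, and $\phi(D+C)\le\phi(D)+\phi(C)$. ∎

**Remark 4.1.** For $i=1$, the improved restricted maximum likelihood estimator of Bajpai et al. (2025) is $\min_jX_j$ plus a constant. Since $Ee^{\min(U,y)}=1+y$ for $y>0$, its maximum risk at $p=n_1$ has order $D$. Theorem 4.1(iii) reduces this to $(1+o(1))\log D$.

Now let $n_i<p<\Lambda$, in M2 or M3. In these models the $\lambda_j$ are known. Put
$$\kappa=(p-\lambda_1-\dots-\lambda_i)^+ .$$
Choose weights $a_j\in[0,\lambda_j]$ with $a_i=n_i$, $\sum_ja_j=p$ and $\sum_{j>i}a_j=\kappa$. Define
$$\bar X=\sum_ja_jX_j/p,\qquad Y=\max_jX_j-\min_jX_j .$$
Since $p<\Lambda$, some index $l$ has $a_l<\lambda_l$. On $\Theta(D)$, the joint density of the $X_j$, multiplied by $e^{p(\bar x-\mu_i)}$, is at most $Ce^{\kappa D}e^{-(\lambda_l-a_l)(x_l-\mu_l)}1\{x_l>\mu_l\}$. Also, $Y\ge\max_j|X_j-X_l|$. Hence, for every nonincreasing $h\ge0$,

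$$Ee^{p(\bar X-\mu_i)}h(Y)\le Ce^{\kappa D}\int_0^\infty y^{k-2}h(y)\,dy.\tag{4.3}$$

Because $X_j\ge\mu_j$, we also have

$$pE(\mu_i-\bar X)\le D\sum_{j<i}a_j=(p-n_i-\kappa)D.\tag{4.4}$$

**Theorem 4.2.** *In M2, let $n_i<p<\Lambda$. Then $V(D)=(p-n_i)D+O(\log D)$. Put $\delta_0=\bar X-(k/p)\log(1+Y)$.*

*(i) If $\kappa=0$, then $\rho_{\delta_0}(D)=(p-n_i)D+O(\log D)$.*

*(ii) If $\kappa>0$, every estimator has $\liminf_{D\to\infty} e^{-\kappa D}\rho_\delta(D)>0$, and $\delta_0$ attains this order.*

**Proof.** By (4.3) and (4.4), the risk of $\delta_0-c/p$ on $\Theta(D)$ is at most
$$Ce^{\kappa D-c}+(p-n_i-\kappa)D+c+k\log(D+C).$$
The choices $c=\kappa D$ and $c=0$ give the upper bounds.

For the lower bounds, keep $\mu_j=0$ for $j<i$ and $\mu_j=D$ for $j>i$, and apply (2.2) with $\mu_i=0$ and $\mu'_i=D$. Writing $\rho=\rho_\delta(D)$, we get
$$\rho+1+\log(2\rho+2)\ge(p-n_i)D,$$
which is the linear bound. For (ii), apply (2.2) with $\mu'=0$, $\mu_j=-D$ for $j\le i$, and $\mu_j=0$ for $j>i$. ∎

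### 4.2 Optimal growth when the $\sigma_j$ are unknown but equal

Let $p=n_i$. The case $i=k$ is settled by Theorem 3.1, so suppose $i<k$. The argument for this case covers both M3 and M4.

With $\gamma$ as in (1.3), put $\beta=(1-\gamma)/\gamma$. The equation $(1-\gamma)^2=\nu\gamma$ gives
$$\beta=\nu+1-\gamma,\qquad\beta(1-\gamma)=\nu .$$
Let $A=\Gamma(\beta)/\Gamma(\nu)$, so that $ET^{1-\gamma}=A$ when $\sigma_i=1$. Define

$$\delta^*_1=\min(X_1,X_2)-\frac{\gamma^{-2\gamma}}p\,T^{1-\gamma}\{p(X_2-X_1)^+\}^\gamma,\qquad K_1=\frac{A\gamma^{-2\gamma}}{1-\gamma},$$

and, for $1<i<k$,

$$\delta^*_i=\min(X_i,X_{i+1})-\frac{\{\gamma(1-\gamma)\}^{-\gamma}}p\,T^{1-\gamma}\{p|X_i-X_{i-1}|\}^\gamma,\qquad K_i=\frac A{\{\gamma(1-\gamma)\}^{\gamma}} .$$

We first bound their risks. Dropping the factor $e^{-t}$ from the gamma density gives, for $c,y>0$,

$$Ee^{-cT^{1-\gamma}y^\gamma}\le\frac{A}{1-\gamma}(cy^\gamma)^{-\beta}=B_c\,\gamma y^{\gamma-1},\qquad B_c=\frac{Ac^{-\beta}}{\gamma(1-\gamma)}.\tag{4.5}$$

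Put $U=p(X_i-\mu_i)$ and $\eta=p(X_{i+1}-\mu_i)$. The order restriction makes $\eta$ positive.

For $i=1$ and $c=\gamma^{-2\gamma}$, the argument of $\ell$ is
$$x=\min(U,\eta)-cT^{1-\gamma}\{(\eta-U)^+\}^\gamma .$$
By (4.5), $E(e^x\mid\eta)\le1+B_c\eta^\gamma$. Also $E(-x\mid\eta)\le Ac\,\eta^\gamma$. Since $Ac+B_c=K_1$, Jensen's inequality gives, at every parameter point and in the original units,

$$R\le K_1\Big\{\frac{p(\mu_2-\mu_1+\sigma_2/n_2)}{\sigma_1}\Big\}^\gamma.\tag{4.6}$$

For $1<i<k$ and $c=\{\gamma(1-\gamma)\}^{-\gamma}$, we have $Ac=B_c=K_i$. Put $\xi=p(X_{i-1}-\mu_i)$. Given $(\xi,\eta)$, the same calculation bounds the risk by
$$K_i\Big\{\int_0^\eta\gamma|u-\xi|^{\gamma-1}du+|\xi|^\gamma+1\Big\}.$$
The integral equals $(\eta-\xi)^\gamma-|\xi|^\gamma$ if $\xi\le0$, and is at most $\eta^\gamma+\xi^\gamma$ otherwise. On $\Theta(D)$ we have $E(\eta+\xi^-)\le pD+C$ and $E\xi^+\le C$. Hence

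$$R\le K_i\,E\{(\eta+\xi^-)^\gamma+2(\xi^+)^\gamma+1\}\le K_i(pD)^\gamma+C.\tag{4.7}$$

Our main theorem states that neither the exponent nor the constants can be improved.

**Theorem 4.3.** *In M3 or M4, let $p=n_i$ and $i<k$. Then*
$$\min_\delta\ \limsup_{D\to\infty}\frac{\rho_\delta(D)}{(pD)^\gamma}=K_i .$$
*The minimum is over all estimators, and it is attained by $\delta_i^*$.*

**Proof.** By (4.6) and (4.7), only the lower bound remains. Suppose the limit superior for some $\delta$ is less than a finite number $K$. Then $\rho_\delta(D)\le K(pD)^\gamma+C$ for all $D$. We show that $K\ge K_i$.

*Step 1: averaging.* Let $w$ be positive, continuous and integrable on a bounded open interval $J_0\subset J$, and zero elsewhere. Put $W(x)=\int_{-\infty}^xw$. Fix a compact interval $S\subset J_0$ and $\varepsilon\in(0,1)$. Decrease $\sigma_0$ in Lemma 2.3 so that $\sigma_0<1$ and
$$Ew(x-\sigma U)\ge(1-\varepsilon)w(x)\qquad(x\in S,\ \sigma\le\sigma_0).$$
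Define
$$\pi(d\sigma)=\frac{\sigma^{\gamma-1}\,d\sigma}{\log(1/\sigma)}\quad\text{on }[\sigma_*,\sigma_0],\qquad\mathcal Q=\iint Q(\theta,\sigma)\,w(\theta)\,d\theta\,\pi(d\sigma).$$
As $\sigma_*\downarrow0$, Lemma 2.3 gives

$$(1-\varepsilon)^2\mathcal Q\le K\log\log(1/\sigma_*)\int w\,(L+\varepsilon)^\gamma+O(1).\tag{4.8}$$

On the other hand, Tonelli's theorem and (2.3) give

$$\mathcal Q\ge(1-\varepsilon)\int_S\int_0^\infty t^{\nu-1}\{w(x)\,\psi F(t)+W(x)F(t+\psi)\}\,dt\,dx,\tag{4.9}$$

where $F$ is the decreasing function
$$F(s)=\frac1{\Gamma(\nu)}\int_{\sigma_*}^{\sigma_0}\sigma^{-\beta-1}e^{-s/\sigma}\frac{d\sigma}{\log(1/\sigma)} .$$
Restrict this integral to $s/m\le\sigma\le ms$ and substitute $u=s/\sigma$. This shows that there are $m>1$ and $s_0>0$, independent of $\sigma_*$, such that

$$F(s)\ge(1-\varepsilon)\frac{As^{-\beta}}{\log(1/s)},\qquad m\sigma_*\le s\le s_0.\tag{4.10}$$

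*Step 2: a pointwise bound.* By the weighted arithmetic-geometric mean inequality, for all $v>0$,

$$wv+\frac{Wv^{-\beta}}{1-\gamma}\ge q(x):=\frac{w^{1-\gamma}W^\gamma}{(1-\gamma)\gamma^\gamma}.\tag{4.11}$$

Choose $v_0>1$ so large that $wv_0\ge q$ and $Wv_0^\beta\ge q$ on $S$. Write $\psi=vt^{1-\gamma}$. Then
$$t^\nu\psi\,t^{-\beta}=v,\qquad t^\nu(t+\psi)^{-\beta}=(v+t^\gamma)^{-\beta}.$$
Moreover, $\log(t+\psi)/\log t\to1-\gamma$ as $t\downarrow0$, uniformly in $v\in[1/v_0,v_0]$. By (4.10), there is therefore $t_0>0$, independent of $\sigma_*$, such that for $m\sigma_*\le t\le t_0$,
$$t^\nu\log(1/t)\,\psi F(t)\ge(1-\varepsilon)Av\qquad\text{for all }v,$$
$$t^\nu\log(1/t)\,F(t+\psi)\ge(1-\varepsilon)^2\frac{Av^{-\beta}}{1-\gamma}\qquad\text{for }v\in[1/v_0,v_0].$$
For these $t$ and all $x\in S$, the integrand in (4.9) is at least
$$\frac{(1-\varepsilon)^2A\,q(x)}{t\log(1/t)} .$$
For $v\in[1/v_0,v_0]$ this follows from (4.11). For $v>v_0$ the first term alone suffices. For $v<1/v_0$ the second term alone suffices, because $F$ is decreasing.

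Integrating over $t$ gives
$$\mathcal Q\ge(1-\varepsilon)^3A\log\log(1/\sigma_*)\int_Sq-O(1).$$
Compare this with (4.8). Letting $\sigma_*\downarrow0$, then $\varepsilon\downarrow0$, and then $S\uparrow J_0$, we obtain

$$K\int_{J_0}wL^\gamma\ge\frac A{(1-\gamma)\gamma^\gamma}\int_{J_0}w^{1-\gamma}W^\gamma.\tag{4.12}$$

*Step 3: the choice of $w$.* If $1<i<k$, take $w(x)=x^{-\gamma}$ on $(0,1)$. Then $\int wL^\gamma=1/(1-\gamma)$ and $w^{1-\gamma}W^\gamma=(1-\gamma)^{-\gamma}$, so (4.12) reads $K\ge K_i$.

If $i=1$, take $w(x)=|x|^{-1-\gamma}$ on $(-M,-1)$. Then $\int wL^\gamma=\log M$, and
$$\int_{J_0}w^{1-\gamma}W^\gamma=\gamma^{-\gamma}\int_1^M\{1-(y/M)^\gamma\}^\gamma\,\frac{dy}y=\gamma^{-\gamma}\log M+O(1).$$
Letting $M\to\infty$ gives $K\ge K_1$. ∎

Since $1/\gamma=\nu+2-\gamma$, Theorems 3.1 and 4.3 have the following consequence.

**Corollary 4.4.** *In M3 or M4, let $p=n_i$ and $i<k$. The infimum of the exponents $\alpha$ for which risk $O(D^\alpha)$ is attainable equals*

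*(i) $1/(\nu+2)$ if the estimator may depend on $D$;*

*(ii) $\gamma$ for a single estimator;*

*(iii) $1/(\nu+1)$ for a single estimator if the order on the locations is dropped.*

*These three numbers are strictly increasing.*

For $\nu=1$ the exponents are $1/3$, $(3-\sqrt5)/2$ and $1/2$. For $\nu=2$ they are $1/4$, $2-\sqrt3$ and $1/3$. The exponent $\gamma$ is always irrational, because $(\nu+1)^2<\nu(\nu+4)<(\nu+2)^2$.

**Remark 4.2.** The risk of $\delta_i^*$, constructed for $p=n_i$, can only decrease under a loss with $0<p<n_i$. The risk of the best affine equivariant estimator tends to infinity as $p\uparrow n_i$. At each fixed parameter point, the percentage risk improvement of $\delta_i^*$ over that estimator therefore tends to $100$.

We turn to $n_i<p<n$ in M3, where $\kappa=(p-N_i)^+$. Fix $\alpha$ with $(k-1)/(\nu+k-1)<\alpha<1$. For $c>0$, consider
$$\delta_c=\bar X-(c/p)\,T^{1-\alpha}Y^\alpha .$$
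The condition on $\alpha$ makes $ET^{-(1-\alpha)(k-1)/\alpha}$ finite. Applying (4.3) with $h(y)=Ee^{-cT^{1-\alpha}y^\alpha}$, together with (4.4), gives

$$\rho_{\delta_c}(D)\le Cc^{-(k-1)/\alpha}e^{\kappa D}+(p-n_i)D+Cc(1+D)^\alpha,\tag{4.13}$$

with $C$ independent of $c$.

**Theorem 4.5.** *In M3, let $n_i<p<n$.*

*(i) If $p\le N_i$, then $V(D)\sim\rho_{\delta_c}(D)\sim(p-n_i)D$ for each fixed $c$.*

*(ii) If $p>N_i$, then $\log V(D)\sim\kappa D/(\nu+k)$. Every estimator has $\liminf_{D\to\infty} e^{-\kappa D}\rho_\delta(D)>0$, and $\delta_c$ attains this order.*

**Proof.** The upper bounds for fixed $c$ follow from (4.13). For $V$ in (ii), take $\log c=\kappa D/\{1+(k-1)/\alpha\}$, and then let $\alpha\downarrow(k-1)/(\nu+k-1)$. The lower bound in (i) follows from Theorem 4.2 by fixing the scale. Both lower bounds in (ii) follow from

$$(1+\rho_\delta(D))\,(1+\rho_\delta(0))^{\nu+k-1}\ge C^{-1}e^{\kappa D},\tag{4.14}$$

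which we prove with $C$ independent of $\delta$.

We may assume that $\rho_\delta(0)<\infty$ and, by sufficiency, that $\delta$ depends only on $(X_1,\dots,X_k,T)$. Put $\tau=1/(1+\rho_\delta(0))$ and
$$B=\{1\le x_k\le2,\ \ 0\le x_j-x_k\le\tau\ (j<k),\ \ \tau\le t\le2\tau\}.$$
This set has volume $\tau^k$.

First let $\sigma=\tau$, and let all locations equal a variable $\mu$ that is uniform on $[0,2]$. Integrating over $\mu\in[x_k-\tau,x_k]$ shows that the mixture density is at least $C^{-1}\tau^{-k}$ on $B$. By (2.1),
$$pE\delta^-\le pE(\delta-\mu)^-\le\tau(1+\rho_\delta(0))=1 .$$
Thus the mean of $p\delta^-$ over $B$ is at most $C$.

Now let $\sigma=1$, $\mu_j=-D$ for $j\le i$, and $\mu_j=0$ for $j>i$. The density on $B$ is at least $C^{-1}e^{-N_iD}\tau^{\nu-1}$. By (2.1) and Jensen's inequality on $B$,
$$2\rho_\delta(D)+2\ge Ee^{p(\delta+D)}\ge C^{-1}e^{\kappa D}\tau^{\nu+k-1}.$$
This is (4.14). ∎

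### 4.3 Optimal growth when the $\sigma_j$ are unknown and unequal

In M4 we have $T=T_i$, and $\Lambda\downarrow n_i$ as $b\to\infty$. Theorems 2.2, 3.1 and 4.3 give the following.

**Corollary 4.6.** *In M4, an estimator with $\rho_\delta(D)<\infty$ for all $D$ and $b$ exists if and only if $p\le n_i$. For complete samples and $p=n_i$, the following hold for every $b$.*

*(i) $V(D)\asymp D^{1/(n_i+1)}$.*

*(ii) If $i<k$, the optimal exponent for a single estimator is the smaller root of $\gamma+1/\gamma=n_i+1$, and $\delta_i^*$ attains the sharp constant.*

*(iii) If $i=k$, the order of a gauge $\phi$ is attainable if and only if $\int_0^\infty(1+\phi)^{-n_k}<\infty$.*

## 5 Application to life-testing schemes

Each scheme below has a sufficient statistic of the form (1.1); see Balakrishnan and Aggarwala (2000) and Section 4 of Bajpai et al. (2025). The preceding theorems therefore apply once $n_j$ and $\nu_j$ are identified.

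### 5.1 Type-II and progressive Type-II censoring

Suppose $n_j$ units are tested and $m_j\ge2$ failure times $X_{j,1}\le\dots\le X_{j,m_j}$ are observed. Let $S_{jl}$ units be withdrawn at the $l$-th failure. Ordinary Type-II censoring is the case in which all withdrawals occur at the last failure. Then (1.1) holds with
$$X_j=X_{j,1},\qquad T_j=\sum_{l=1}^{m_j}(S_{jl}+1)(X_{j,l}-X_{j,1}),\qquad\nu_j=m_j-1 .$$
The thresholds for $p$ depend on the numbers of units on test. The exponents at $p=n_i$ depend on the numbers of observed failures.

### 5.2 Record values

Suppose $m_j\ge2$ upper records are observed from the $j$-th population. Let $X_j$ be the first record, and let $T_j$ be the last record minus the first. Then (1.1) holds with $n_j=1$ and $\nu_j=m_j-1$.

For $p\ge1$, every estimator $X_i+cT$ thus has infinite risk, however many records are available. At $p=1$, Theorems 3.1, 4.1 and 4.3 supply estimators with finite risk and optimal growth. With ordered locations and a common scale, the maximum risk can be finite exactly when $p<k$. Within that range, the best growth for $\mu_i$ is linear if $1<p\le i$ and exponential if $p>i$.

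## 6 Conclusions

We have studied Linex estimation of exponential locations at the asymmetries for which the best equivariant estimator does not exist. The other samples keep the maximum risk finite up to the threshold $\Lambda$, and an order restriction can improve its rate of growth. At $p=n_i$ with unknown scale, ordering the locations lowers the exponent for $\mu_1,\dots,\mu_{k-1}$ from $1/(\nu+1)$ to $\gamma$, and the estimators $\delta_i^*$ attain the sharp constants.

The optimality statements concern large $D$, and we do not claim admissibility. We have not determined the constant in Theorem 3.1(i), the growth of $V$ in M1 for $n_i<p<\Lambda$, or the growth rates in M4 for fixed $b$ and $n_i<p<\Lambda$.
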